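\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\shift}{{\tt Shift}}
\newcommand{\partialg}{{\tt Partial}}
\newcommand{\recycle}{{\tt Recycle}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{One endless path is enough: Constant-factor optimal waiting times\\
in kidney exchange with independent patient and donor types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online kidney exchange with one altruistic donor and no departures.
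Patient types, donor types and the compatibility probabilities between them are
arbitrary; we assume that pairs arrive i.i.d.\ and that the two types in a pair
are independent. We compare the chain started by the altruistic donor with
\emph{unpaired} exchange, in which any donor may give to any compatible patient
at any time.

We show that (1) if the best online unpaired algorithm has expected average
waiting time $U$, then a single chain achieves $O(U+1)$, with a constant that
does not depend on the market or the horizon, and (2) the chain algorithm is
obtained from the unpaired one by a polynomial-time reduction. We use this to
(3) answer a question of Blum and Mansour for independent blood types: if an
$\epsilon$ fraction of the donors are replaced by O-donors and a patient accepts
a blood-compatible donor with her own probability $p$, the optimal long-run
waiting time has order $\E[1/p]+1/\epsilon$, and (4) show that $R$ altruistic
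donors, even with cycles of any length, save at most a constant factor and an
additive $O(R)$.
\end{abstract}

\section{Introduction}

In a kidney exchange chain, an altruistic donor gives to the patient of an
incompatible pair, the donor of that pair later gives to the patient of another
pair, and so on \cite{Rees}. The operations need not be simultaneous, and no pair
gives up a kidney before receiving one. In return the transplants must happen in
a single line: at any moment only one donor in the whole market is allowed to
give. How much waiting does this restriction cause?

When every donor suits every patient independently with the same probability
$p$, it costs only a constant factor. A patient waits $\Omega(1/p)$ on average
under any algorithm, and one chain achieves $O(1/p)$ \cite{AAGK}, even with the
linear-time algorithms of Blum and Mansour \cite{BM}. These results rest on the
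expansion of a uniform random graph. Blood types already destroy that expansion,
since no edge leads from the A-donors to the O-patients, however many there are.
Blum and Mansour ask how many O-donors are needed to keep the queue small.

We show that the answer is a constant factor in every market whose pairs are
i.i.d.\ with independent patient and donor types. There may be infinitely many
types, compatibility may be random or determined by the types, and the market
may be arbitrarily close to its capacity. Our benchmark is \emph{unpaired}
exchange \cite{Unpaired}, which ignores who came with whom and simply matches a
stream of donors to a stream of patients. We turn any online unpaired algorithm
with expected average waiting time at most $W$, where $W\ge1$, into a chain
algorithm with expected average waiting time $O(W)$ (Theorem~\ref{thm:main}).
So finding the order of the optimal waiting time of a chain is a problem about
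bipartite matching, with no paths in it.

As an application we consider independent blood types with an excess $\epsilon$
of O-donors and any distribution of sensitization. The optimal long-run waiting
time has order $\E[1/p]+1/\epsilon$ (Theorem~\ref{thm:blood}). For a common value
of $p$, an excess of order $p$ is therefore necessary and sufficient for waiting
time $O(1/p)$. We also extend the upper bound to a limited form of dependence
inside a pair, and bound the benefit of multiple altruistic donors.

The main difficulty is that a search for long paths prefers some types to
others. Near capacity, even a slight bias in who is left behind can make the
queue grow without bound. We therefore let the unpaired algorithm decide
\emph{who} is matched, and change only \emph{with whom}. We run a constant number
of copies of it side by side, and prove that the agents they match in a time
window can be rematched in many ways: a constant fraction of the donors can each
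choose freely among several patients, and every combination of choices can be
completed. These choices let Depth First Search (DFS) find a path through a
constant fraction of the arrivals. The remaining arrivals end up on paths whose
two ends have never been examined. Such a path looks exactly like a new pair, so
we feed it back into the algorithm.

The constant in our bound is very large, and the algorithm is not meant for
practical use. Its guarantee is on the average waiting time, not on that of each
patient.

\subsection{Related work}

The closest results are those of \cite{AAGK} and \cite{BM} for a single value of
$p$. Ashlagi, Burq, Jaillet and Manshadi \cite{ABJM} analyze a greedy chain with
two kinds of patients, hard and easy to match. Hard patients wait $O(1/p)$ when
easy ones arrive at a fixed positive rate, and $\Theta((1/p)\log(1/p))$ when
there are no easy ones. In these three models all donors are statistically
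identical. Akbarpour et al.\ \cite{Unpaired} propose unpaired exchange, and
compare it with algorithms in current use, both in a model with hard and easy
patients and on data. We know of no earlier comparison between the best chain
algorithm and unpaired exchange for general compatibility.

\"Unver \cite{Unver} studies dynamic exchange with blood types and no tissue-type
incompatibility between pairs. With finitely many types and deterministic
compatibility, unpaired exchange is the bipartite matching model of queueing
theory \cite{CKW}, where costs of order $1/\epsilon$ near capacity are familiar
\cite{BusicMeyn}.

We borrow several techniques. Finding long paths by DFS is described in
\cite{Kriv} and was applied to chains in \cite{BM}. The resampling step in
Lemma~\ref{lem:bank} follows the work on spread measures \cite{ALWZ,FKNP}, and
especially its formulation in \cite{MNSZ}. The Appendix uses the barrier method
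of \cite{BSS,SS}. Our fork systems play a role similar to that of the robustly
matchable graphs of Montgomery \cite{Mont}, but we have to find them inside a
given graph.

\section{Model}

A \emph{market} consists of a distribution $\mu$ of patient types, a distribution
$\nu$ of donor types, and a measurable function $\kappa(y,x)\in[0,1]$. At each
time $t=1,\dots,T$ a \emph{node} arrives, consisting of a patient with type drawn
from $\mu$ and a donor with type drawn from $\nu$. An altruistic donor with type
drawn from $\nu$ is present at time $0$. All these types are independent. Given
the types, a donor of type $y$ is compatible with a patient of type $x$ with
probability $\kappa(y,x)$, independently for every donor and patient. (For
uniformity we draw this bit also inside a node. A chain never uses such an edge.)
There is an edge $u\to v$ if the donor of $u$ is compatible with the patient of
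$v$. The model of \cite{BM} is the case $\kappa\equiv p$.

A \emph{chain algorithm} maintains a directed path, the \emph{chain}, that starts
at the altruistic donor. After each arrival it may extend the chain by any number
of nodes, which are then \emph{served}. Nodes stay until they are served.
Algorithms may be randomized. They know the market and $T$, and they see the
types and compatibilities of the agents who have arrived.

\subsection{Evaluation criteria}

Let $q_t$ be the number of patients who are waiting after time step $t$. Then
$\sum_{t\le T}q_t$ is the total waiting time, where a patient who is never served
is charged until the end.

\begin{definition}
The \emph{expected waiting time} of an algorithm is
$\E[\frac1T\sum_{t=1}^Tq_t]$. Its infimum over chain algorithms is $\OPT_T$.
\end{definition}

\subsection{Unpaired exchange}

An \emph{unpaired algorithm} sees the same arrivals, online, and has no
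altruistic donor. At any time it may match any waiting donor with any compatible
waiting patient, and these two agents leave. The numbers of waiting donors and
waiting patients are always equal. Let $U_T$ be the infimum of the expected
waiting time over unpaired algorithms. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every market (with independent
types, as above) and every $T$,
\[
U_T-1\;\le\;\OPT_T\;\le\;C\,(U_T+1).
\]
More precisely, given $W\ge1$ and an unpaired algorithm $\cA$ with expected
waiting time at most $W$, the chain algorithm \recycle\ has expected waiting time
at most $CW$. It runs in time polynomial in $T$, given black-box access to $\cA$
and the ability to sample types and compatibilities.
\end{theorem}

Sections~\ref{sec:shift}--\ref{sec:recycle} prove the upper bound. There we fix
$\cA$ and $W$, and $O(\cdot)$ hides only absolute constants. We assume $W\le T$,
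since no algorithm has waiting time above $T$.

\section{Preliminaries: Forks}

We need perfect matchings that leave many decisions open. Throughout the paper,
$r=15$ and $L=30000$.

\begin{definition}
A \emph{fork system} in a bipartite graph is a family of vertex-disjoint stars,
each with $r+2$ leaves and all centered on the same side, such that every choice
of one edge from each star extends to a perfect matching of the graph.
\end{definition}

The next theorem, proved in Appendix~\ref{app:forks}, needs no assumption about
expansion or connectivity.

\begin{theorem}\label{thm:forks}
Let $H$ be an $L$-regular bipartite multigraph with $m$ vertices on each side and
at most $m/100$ pairs of parallel edges. Then $H$ has a fork system of
$\lfloor m/(8L^4)\rfloor$ stars, centered on whichever side we prescribe, and one
can be found in polynomial time.
\end{theorem}

\section{Lower bound for any algorithm}

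We first check that unpaired exchange is a valid benchmark. The case $R=1$ below
gives the lower bound in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
An online algorithm that uses chains from $R$ altruistic donors, and cycles of
any length, has expected waiting time at least $U_T-R$.
\end{theorem}

\begin{proof}
An unpaired algorithm can sample $R$ fictitious altruistic donors, simulate the
given algorithm, and perform all of its transplants except the at most $R$ that
use these donors.
\end{proof}

The benchmark is in turn bounded below by the time needed to meet one compatible
partner.

\begin{lemma}\label{lem:first}
Draw a donor, and then draw patients until one is compatible with this donor. If
$\tau$ is the number of patients drawn, then $\E[\min(\tau,T)]\le8U_T+1$. The same
holds with donors and patients exchanged.
\end{lemma}

\begin{proof}
Fix an unpaired algorithm. For $s\le\lceil T/2\rceil$, let $\Gamma_s$ be the least
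$|s-s'|$ such that donor $s$ is compatible with patient $s'\le T$ (infinite if
there is none). If donor $s$ is matched, then he or his partner waits at least
$\Gamma_s$. Otherwise he waits at least $T/2$. Hence
$\sum_s\min(\Gamma_s,T/2)\le2\sum_tq_t$. At most $2i-1$ patients have
$|s-s'|<i$, so $\Pr[\Gamma_s\ge i]\ge\Pr[\tau\ge2i]$. It follows that
$\E[\min(\lfloor\tau/2\rfloor,T/2)]\le4U_T$.
\end{proof}

\section{The Shift algorithm}\label{sec:shift}

The guarantee of $\cA$ is an average over time, and $\cA$ may behave badly at
particular times. The unpaired algorithm \shift\ spreads these times out. It
draws an integer $P$ uniformly from $[T/2,T]$ and an offset uniformly from
$\{0,\dots,P-1\}$. It runs $\cA$ on that many fictitious arrivals and then on the
real input, and it restarts $\cA$ from an empty market whenever $\cA$ has made $P$
steps. A real agent who is waiting at a restart, or whom $\cA$ matches with a
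fictitious agent, stays unmatched forever. The \emph{delay} of an agent is the
number of steps from arrival to match, possibly infinite.

\begin{lemma}\label{lem:shift}
Let $d_s$ be the delay of the donor given to \shift\ at step $s$.
\begin{enumerate}[label=(\alph*),nosep]
\item In a fixed window of $n\le T$ consecutive steps, the expected number of its
donors who are not matched during the window to one of its patients is at most
$8W$.
\item $\Pr[d_s\ge x]\le 2W/x+4W/T+2W/s$ for all $s\ge1$ and $x>0$.
\item $\sum_{s\le T}\E[\min(d_s,T)]\le8WT$, and likewise for the patients.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the run of $\cA$, of length $P$, that contains step $s$. Let $w$ be the
waiting time of the donor within this run, and let $w'$ be that of his partner,
with $w'=0$ if he has none. The position of $s$ in the run is uniform and
independent of the input of the run. So the law of $(w,w')$ does not depend on
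$s$, and $\E[w],\E[w']\le2W$. Since $\E[q_P]\le2W$, the donor has no partner with
probability at most $4W/T$.

The $i$th donor of a window is counted in (a) only if he has no partner, or
$w\ge n-i+1$, or $w'\ge i$. Summing over $i$ gives $4W+2W+2W$. A fictitious
partner implies $w'\ge s$, so (b) follows from Markov's inequality. In (c), the
waits $w$ contribute $2WT$ and the donors without a partner contribute $4WT$. The
donors with a fictitious partner contribute $2WT$, because the expected queue at
the end of the fictitious arrivals is at most $2W$.
\end{proof}

One copy of \shift\ offers no choices, but several copies together do. Let
$\gamma=1/(100L^2)$, and fix an integer $K\ge16L^4$ with $(e/K)^\gamma\le1/16$. A
\emph{bank} consists of $K$ independent copies of \shift. At each step it receives
$K$ donors and $K$ patients. It gives the $i$th donor to the $i$th copy, and
distributes the patients by a new uniformly random permutation.

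\begin{lemma}\label{lem:bank}
Fix a window of $n\le T$ steps of a bank. Let $G$ be the compatibility graph of
the agents received in the window, let $M$ be the set of matches made among them
during the window, and let $V(M)$ be the set of agents covered by $M$. With
probability $1-O(W/n)$, a polynomial-time procedure finds a fork system of $n$
stars in $G[V(M)]$, centered on a prescribed side.
\end{lemma}

\begin{proof}
Let $N=Kn$. By Lemma~\ref{lem:shift}(a), $\Pr[|M|<N/2]\le16W/n$.

Condition on $G$, which is independent of the permutations. An edge can belong to
$M$ only if its patient is sent to the copy of its donor. The probability that
$i$ given patients of one step go to prescribed copies is at most
$(K-i)!/K!\le(e/K)^i$. So $\Pr[F\subseteq M]\le(e/K)^{|F|}$ for every matching $F$,
and for every fixed matching $M'$,
\[
\Pr[\,|M\cap M'|\ge\gamma N\,]\le2^N(e/K)^{\gamma N}\le8^{-N}.
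\]
Given $V(M)$, draw $M_1,\dots,M_L$ independently from the conditional law of $M$.
There are at most $4^N$ possible sets $V(M)$, so for $i\ne j$,
\[
\Pr[\,|M_i\cap M_j|\ge\gamma N\,]
\le\sum_V\max_{M'}\Pr[\,V(M)=V,\ |M\cap M'|\ge\gamma N\,]\le2^{-N}.
\]
Thus, with probability at least $1-L^22^{-N}\ge1-1/n$, the union of the $M_i$ is
an $L$-regular multigraph on $V(M)$, made of edges of $G$, with at most
$L^2\gamma N/2=N/200$ pairs of parallel edges.

The procedure computes, by a convex minimum-cost flow, the $L$-regular multigraph
on $V(M)$ made of edges of $G$ that has the fewest pairs of parallel edges. When
both events above hold, Theorem~\ref{thm:forks} applies to it and gives at least
$\lfloor N/(16L^4)\rfloor\ge n$ stars. We keep $n$ of them.
\end{proof}

\section{The Partial algorithm}\label{sec:partial}

We next give an algorithm, \partialg, that serves a constant fraction of its
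input and hands back the rest in a reusable form.

Its input is a stream of \emph{items}. An item is a directed path of one or more
nodes. Its two \emph{sides} are its first patient and its last donor. A side is
\emph{fresh} if neither its type nor any of its compatibilities has been used.
Items enter with both sides fresh, and \partialg\ treats them as nodes. It may
serve an item, or \emph{return} it as part of a \emph{segment}, which is a directed
path of at least two items whose first patient and last donor are fresh. We
assume that initially the end of the chain has edges to $r$ \emph{starting nodes}
with fresh donors.

\subsection{The algorithm}

There are $r$ \emph{lanes} that work in parallel. Each lane has three
\emph{devices}: a \emph{fork bank}, a \emph{join bank}, and a single copy of \shift\
called the \emph{link}. In every \emph{tick}, each device makes one step. Except
where stated below, each input of a device is one side of a new item, whose other
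side stays fresh. A tick thus takes at least $4Kr$ and at most $c=(4K+2)r$ new
items. Only compatibilities between sides given to the same device are used.

Time is divided into \emph{rounds}, and the chain is extended at the end of each
round. During a round every lane has a \emph{stem}, a directed path by which the
chain could be extended. The last donor of the stem is its \emph{tip}. When a round
begins, each stem is a single item and its tip is fresh. The stems of the first
round are the starting nodes. We keep several stems because one tip may turn out
to be very hard to match.

A round consists of \emph{attempts} $j=0,1,2,\dots$, and the \emph{scale} doubles
from one attempt to the next. Let $\xi=2^{-14}$ and $\bar n=2^{16}\lceil W\rceil$.
The initial scale is $\bar n$, except in the first round, where it is the least
multiple of $\bar n$ that is at least $\sqrt{WT}$. An attempt of scale $n$ lasts
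$5n$ ticks, in which each lane does the following.

\begin{enumerate}
\item \emph{The first $n$ ticks.} In each bank, \emph{hold} the matching $M$ of this
window, and apply Lemma~\ref{lem:bank} to it. In the fork bank we ask for $n$ stars
centered at donors, called \emph{forks}. In the join bank we ask for $n$ stars
centered at patients, called \emph{joins}. In each star two leaves are declared
\emph{live} and the other $r$ are \emph{spare}. We use the words center and leaf
also for the corresponding items. If either system is not found, the lane
releases both matchings unchanged and skips the remaining steps.
\item \emph{The next $n$ ticks.} Give the link the donors of the join centers and the
patients of the fork centers.
\item \emph{The next $2n+1$ ticks.} Give the link the patients of the $2n$ live join
leaves and one new patient. Give it, in a uniformly random order, the donors of
the $2n$ live fork leaves and the tip. If the tip was not fresh when the attempt
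began, a new donor takes its place and the lane cannot succeed in this attempt.
\item \emph{The last tick.} Say that a donor of step 3 \emph{leads to} a fork $F$ if
he was matched during step 3 to a live leaf of a join $J$, and the center of $J$
was matched during step 2 to the center of $F$. Here $J$ and $F$ are stars of this
attempt. This gives the edges
\[
\text{donor}\to\text{leaf of }J\to\text{center of }J\to\text{center of }F
\to\text{any leaf of }F.
\]
Run DFS on the forks. First probe the tip to see where it leads, and from each
newly reached fork probe its two live leaves. The lane \emph{succeeds} if, within
$\xi n$ probes, the DFS stack contains $\xi n/4$ forks.
\end{enumerate}

If some lanes succeed, the first of them \emph{wins} and the round ends. The chain
is extended along its stem and its DFS stack, up to the center of the last fork
$F^*$. The $r$ spare leaves of $F^*$ become the stems of the next round.

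At the end of every attempt each star \emph{selects} a leaf. A star whose center is
on the chain selects the leaf that the chain uses, and any other star selects a
spare leaf. The one exception is $F^*$, which waits until the end of the next round
and then selects the leaf whose lane wins. A selected edge is a \emph{final} match.
Once all the stars of a held matching $M$ have selected, $M$ is replaced by a
perfect matching of $G[V(M)]$ that contains the selected edges, and this matching
is final. All other matches made by the devices are final as they stand. The
devices are not affected by a replacement, because the same agents are matched.

Between attempts, stems are extended along final matches. A \emph{component} is a
connected component of the final matches on the unserved items. It is
\emph{complete} if each of its sides that was given to a device has a final match.
At the end of each round, \partialg\ returns all complete components that contain
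no starting node.

\begin{lemma}\label{lem:structure}
If a tip is matched and this match does not join the chain, then by the end of the
current attempt its stem has grown by one or two items and ends in a fresh donor.
A component that contains no present or former stem has at most four items. Every
returned component is a segment.
\end{lemma}

\begin{proof}
The tip is matched to the patient of an item $z$, and there are three cases. If $z$
entered through the link, its donor is fresh. If $z$ is a fork center, it is not on
the chain, so it selects a spare leaf, whose donor is fresh. If $z$ is a live join
leaf, it is not selected. It is then matched to a patient of the join bank who is
not a center, and the donor of that item is fresh.

Call centers and live leaves \emph{active}. Each of them has one side in a bank and
one in the link. Outside stems, any other item has only one side in a device. A
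final bank match off the chain has at most one active end, since centers off the
chain select spare leaves. So a component without a stem is a path with at most one
link match and two bank matches. If it is complete, it has at least two items and
its two outer sides are fresh.

Finally, a losing stem of a round other than the first begins with an unselected
leaf of a fork. This leaf is matched to a donor of the fork bank who is not a
center, and the patient of that item is fresh. The other end is covered by the
first claim.
\end{proof}

\subsection{The length of a round}

The \emph{environment} of a lane consists of the types at all input positions of
its devices, the compatibilities within each device, and the coins of the devices.
Every side is fresh when it is given to a device, and no side is given twice. The
environment therefore has the law assumed in Section~\ref{sec:shift}, however the
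sides were chosen. The environments of different lanes are independent of each
other and of the random orders of step 3. This is where we use that the two types
of a node are independent. If we name items by their positions in the stream, the
whole run of \partialg\ is a function of the environments and the orders.

Call an attempt \emph{good} in a lane if both systems are found in step 1 and, in
each of steps 2 and 3, all but at most $\xi n$ of the donors are matched during that
step to patients of that step. This depends only on the environment. By
Lemmas~\ref{lem:shift}(a) and~\ref{lem:bank}, an attempt at a fixed time with
$2n<T$ is good with probability $1-O(W/n)$.

\begin{lemma}\label{lem:dfs}
Fix an environment in which an attempt is good. With probability at least $2/3$
over the random order, the search from the position of the tip succeeds.
\end{lemma}

\begin{proof}
The environment determines where each of the $2n+1$ positions leads. At most
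$\xi n+1+2\xi n\le4\xi n$ positions lead nowhere, and at most two lead to any one
fork. Each probe reveals a position that is uniform among those not yet revealed.
So each of the first $\xi n$ probes misses, in the sense that it reaches no new
fork, with conditional probability at most $6\xi n/(1.5n)=2^{-12}$. The probability
that for some $t\le\xi n$ at least $t/4$ of the first $t$ probes miss is at most
$\sum_{t\ge1}2^t2^{-3t}=1/3$. Otherwise, after $t$ probes more than $3t/4$ forks
have been reached, and at most $t/2$ have had both live leaves probed. More than
$t/4$ are then still on the stack with a leaf left to probe, so the search
continues until it succeeds.
\end{proof}

Let $\Lambda_i$ be the number of ticks of round $i$ among the first $T$ ticks.

\begin{lemma}\label{lem:rounds}
$\E[\sum_i\Lambda_i^2]=O(WT)$. Also, the expected number of attempts of the first
round that begin by tick $T$ is $O(1)$.
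\end{lemma}

\begin{proof}
Rounds begin after ticks $s$ that are multiples of $\bar n$, with $s=0$ or
$s\ge\sqrt{WT}$. For each such $s$, draw in advance independent orders to be used
if a round begins there. All tips are fresh when a round begins, so the length
$\Lambda(s)$ of this round is determined by the environments and these orders. In
particular it is defined whether or not a round really begins at $s$.

Fix $s$, and let $n_j=2^jn_0$ be the scales of this round. Fix $k\ge1$ with
$n_{2k}<T$, and consider one lane running by itself. We bound three events.
\begin{enumerate}[label=(\roman*),nosep]
\item Some attempt $j\in[k,2k)$ is not good. This has probability
$O(W/n_k)=O(2^{-k})$.
\item In some attempt $j<2k$, the donor at the position of the tip has delay at
least $n_k/4$. These positions are independent of the environment and come after
tick $\sqrt{WT}$. Since $T\ge n_k\ge2^kW$, Lemma~\ref{lem:shift}(b) bounds the
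probability by $O(k2^{-k/2})$.
\item All attempts $j\in[k,2k)$ are good, and all their searches from the position
of the tip fail. By Lemma~\ref{lem:dfs} this has probability at most $3^{-k}$.
\end{enumerate}
For $j\ge k$, there are $n_{j-1}-1\ge n_k/4$ ticks between step 3 of attempt $j-1$
and the start of attempt $j$. So unless (ii) occurs, Lemma~\ref{lem:structure}
shows that the tip is fresh at the start of every attempt in $[k,2k)$. Hence the
lane fails all of its first $2k$ attempts only if one of the three events occurs,
which has probability $O(2^{-k/3})$. The $15$ lanes are independent, so they all
fail with probability $O(32^{-k})$.

Let $k$ be the largest index with $n_{2k}<T$ for which this happens, or $0$ if there
is none. Then $\min(\Lambda(s),T)\le5\cdot4^{k+1}n_0$, and at most $2k+3$ attempts
begin by tick $T$. This proves the second claim, and it gives
\[
\E[\min(\Lambda(s),T)^2]=\sum_{k\ge0}O(16^k\,32^{-k}\,n_0^2)=O(n_0^2).
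\]
We now sum over all possible $s<T$. The term $s=0$ is $O(WT)$, and there are at
most $T/\bar n$ other terms, each $O(\bar n^2)$.
\end{proof}

\subsection{The time spent by an item}

The \emph{stay} of an item is the time from its entry until it is served or
returned, cut off at tick $T$.

\begin{lemma}\label{lem:stay}
The expected total stay of the items that enter by tick $T$ is $O(WT)$.
\end{lemma}

\begin{proof}
Suppose item $z$ enters at tick $t_z$, in round $i$. Let $b(z)$ be $\Lambda_i$ plus
the delays, each capped at $T$, of those sides of $z$ that are given to a device by
tick $T$ other than as a tip. All such sides are given in round $i$. So the interval
$I(z)=[t_z,t_z+b(z)]$ contains the end of round $i$ and the ticks at which the
devices match these sides, where ticks after $T$ are read as $T$. If two such sides
form a final match, the intervals of their items meet: either a device matched
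them, or they entered in the same window. By Lemmas~\ref{lem:shift}(c)
and~\ref{lem:rounds}, $\E[\sum_zb(z)]=O(WT)$.

The losing stems of the first round are never returned. They contain $O(1)$ items
in expectation, by Lemmas~\ref{lem:structure} and~\ref{lem:rounds}, and so they
contribute $O(T)$. To every other item we assign a \emph{due date} $u(z)\ge t_z$,
such that its stay is over by the end of the round that follows the one containing
$u(z)$. An item served on a DFS path gets $u(z)=t_z$. For any other item, look at
its component when it leaves, or at tick $T$ if it has not left.

If the component contains no stem, let $u(z)$ be the right end of the union of its
intervals. By then all its sides that were given to devices have been matched, and
all matches become final by the end of the following round. The union is connected
and has at most four intervals, so these items contribute at most $4\sum_zb(z)$ to
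$\sum_z(u(z)-t_z)$.

Now suppose the component contains a stem of round $i$. Let $j$ be the last attempt
in which a tip of this stem was given to the link, and let $d$ be the delay of that
tip, capped at $T$ (take $j=d=0$ if there is none). Let $u(z)$ be $d$ ticks after the
end of round $i$. The first item of the stem and its predecessor entered in round
$i-1$. The other items come in groups of one or two, one group for each matched tip.
The intervals of a group meet, and one of them contains the tick of that match,
which is not before round $i$. So the component has at most $2j+4$ items, and
contributes at most
\[
2\sum_{z\text{ in the component}}b(z)+(2j+4)(\Lambda_{i-1}+\Lambda_i)+(2j+4)\,d .
\]
Since $j\le\Lambda_i$ and each round has $r$ stems, the middle terms sum to
$O(\sum_i\Lambda_i^2)$. For the last terms, condition on the environments and on the
earlier orders. In attempt $j$ the tip is uniform among $2n_j+1\ge2j+4$ positions.
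So $2j+4$ times its expected capped delay is at most the sum of the capped delays of
these positions. Different attempts use different positions, and
Lemma~\ref{lem:shift}(c) bounds the sum over all attempts by $O(WT)$. Altogether,
$S=\sum_z(u(z)-t_z)$ has expectation $O(WT)$.

It remains to pass from due dates to stays. Cap the due dates at $T$, and move each
to the end of its round. A due date in round $i$ moves by at most $\Lambda_i$. This
at most doubles $u(z)-t_z$, except for the at most $2c\Lambda_i$ items that entered
during round $i$ or in the $\Lambda_i$ ticks before it. So $S$ grows to at most
$2S+2c\sum_i\Lambda_i^2$. Adding one tick and repeating the operation reaches the end
of the following round, and Lemma~\ref{lem:rounds} completes the proof.
\end{proof}

\section{The Recycle algorithm}\label{sec:recycle}

The algorithm \recycle\ first waits until $r$ patients compatible with the
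altruistic donor have arrived. Their nodes are the starting nodes, and the other
nodes that have arrived so far are never served. It then runs \partialg.

We call the positions in the input stream of \partialg\ \emph{slots}. They are
filled in consecutive \emph{batches}. Let $\alpha=\xi/(40c)$, and let $m_k$ be the
total number of items in the segments returned during batch $k-1$, with $m_1=0$.
Batch $k$ has
\[
\ell_k=\lfloor(1+\alpha)m_k\rfloor+1
\]
slots. Each of these segments becomes a single item, and they are placed in distinct
slots of the batch chosen uniformly at random. The other slots are filled by new
arrivals. When the next slot belongs to a segment it is filled at once, so every
arriving node enters a slot immediately.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:first}, the expected number of nodes that arrive by time $T$ and
before \partialg\ starts is at most $r(8W+1)$. They contribute $O(WT)$ to the total
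waiting time.

For the analysis, let arrivals continue after time $T$. A segment consists of at
least two earlier slots, so at least half of the first $2T$ slots hold new arrivals.
Every arrival fills a slot. It therefore suffices to measure waiting in slots, up to
slot $2T$. These slots fall in the first $T$ ticks, and a tick has at most $c$ slots.
So Lemmas~\ref{lem:rounds} and~\ref{lem:stay} remain true when lengths and stays are
measured in slots and cut off at slot $2T$.

\emph{The batches are short.} A round whose last scale is $n$ has at most $10cn$
slots, and at its end it serves at least $\xi n/4$ items. This is at least $\alpha$
times its number of slots. Let $k^*$ be the batch that contains slot $2T$. For
$k<k^*$, let $a_k$ be the number of slots of batch $k$ whose round has not ended when
the batch ends. For $k\le k^*$, let $g_k$ be the number of items from earlier batches
that are served or returned during batch $k$, by slot $2T$. The $a_k$ count disjoint
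parts of rounds, so $\E[\sum a_k^2]=O(WT)$. The $g_k$ items occupy distinct slots
before the batch, so their stays sum to at least $g_k^2/2$, and
$\E[\sum g_k^2]=O(WT)$.

During a batch $k<k^*$, at most $\ell_k+g_k$ items leave \partialg, and at least
$\alpha(\ell_k-a_k)$ of them are served. Hence $m_{k+1}\le(1-\alpha)\ell_k+a_k+g_k$,
and
\[
\ell_{k+1}\le(1-\alpha^2)\ell_k+2a_k+2g_k+1 .
\]
Taking Euclidean norms gives $\alpha^2\|\ell\|\le2\|a\|+2\|g\|+\sqrt{2T}$. Therefore
$\E[\sum_{k\le k^*}\ell_k^2]=O(WT)$.

Let $D_z$ be the stay of the item in slot $z$ plus, if it is returned, the time until
its segment fills a new slot, again cut off at slot $2T$. At most $\ell_k+g_k$ items
are returned during batch $k$. Each waits at most $\ell_k+\ell_{k+1}$ further slots,
or $\ell_k$ if $k=k^*$. So $\E[\sum_{z\le2T}D_z]=O(WT)$.

\emph{The items are small on average.} Let $\omega_z$ be the number of nodes in the
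item of slot $z$. The waiting time that remains to be bounded is at most
$T+\sum_{z\le2T}\omega_zD_z$. The $D_z$, the batch lengths, and the sets of slots that
form the segments are all determined by the environments and the orders. These have
the same law whichever fresh items fill the slots, so they are independent of the
random placements. Condition on them. We claim that $\E[\omega_z]\le1+1/\alpha$ for
every $z$. Indeed, the segments of batch $k$ are made of $m_k$ earlier slots, and each
segment lands in a given slot with probability $1/\ell_k$. By induction, a slot $z$ of
batch $k$ has
\[
\E[\omega_z]\le1+\frac{m_k}{\ell_k}\Big(1+\frac1\alpha\Big)\le1+\frac1\alpha .
\]
Thus $\E[\sum_z\omega_zD_z]=O(WT)$, and dividing by $T$ gives the bound.

The algorithm makes $O(T)$ steps of $\cA$. Its other work consists of sampling, DFS,
bipartite matchings and the procedure of Lemma~\ref{lem:bank}, all on $O(T)$ agents.
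\end{proof}

\section{Blood types}

We now turn to the question of \cite{BM}. Fix positive frequencies $f_b$ for the
blood types $b\in\{\mathrm{O},\mathrm{A},\mathrm{B},\mathrm{AB}\}$. A patient has a
blood type drawn from $f$ and an independent number $p\in(0,1]$, drawn from any
distribution with $\sigma=\E[1/p]<\infty$. She accepts each blood-compatible donor
with probability $p$, and no other donor. Independently of the patient, a donor is an
\emph{extra} O-donor with probability $\epsilon$. Otherwise he is \emph{ordinary}, with
a blood type drawn from $f$. (An algorithm can assign these labels to the O-donors at
random.)

\begin{theorem}\label{thm:blood}
In this market, for $0<\epsilon\le1/2$, we have $\OPT_T=O(\sigma+1/\epsilon)$ for every
$T$, and $\OPT_T+1=\Omega(\sigma+1/\epsilon)$ for all sufficiently large $T$. The
implied constants depend only on $f$.
\end{theorem}

\begin{proof}
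By Theorem~\ref{thm:main} it suffices to prove both bounds for $U_T$.

For the lower bound, Lemma~\ref{lem:first} gives $8U_T+1\ge\sigma/2$ for large $T$.
Next, let $X$ be the number of O-patients minus the number of O-donors who arrive in
$(s,s+n]$. Only $q_s$ donors are waiting at time $s$, so $q_s+q_{s+n}\ge\max(X,0)$.
The variable $X$ is a sum of $n$ i.i.d.\ terms in $\{-1,0,1\}$ with mean at least
$-\epsilon$ and variance at least $f_{\mathrm O}(1-f_{\mathrm O})$. Comparing its
second and fourth central moments gives $\E[\max(X,0)]\ge c_f\sqrt n-\epsilon n$ for
some $c_f>0$. If $\epsilon\le c_f/2$, take $n=\lfloor(c_f/2\epsilon)^2\rfloor$ and
average over $s$, to get $U_T=\Omega(1/\epsilon)$ for $T\ge2n$. Otherwise
$1/\epsilon=O(1)$.

For the upper bound we give an unpaired algorithm. In each step it handles the
patient first and then the donor.

\emph{Balancing the blood types.} Every donor is assigned to a class $b$. Let $S_b$
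be the number of patients of type $b$ so far minus the number of donors assigned to
$b$, so that $\sum_bS_b=0$. An ordinary donor is assigned to his own type. An extra
donor is assigned to a class whose $S_b$ was largest when the step began. The
expected change of $\sum_bS_b^2$ in a step is at most
\[
2+2\epsilon\Big(\sum_bf_bS_b-\max_bS_b\Big)\le2-2\epsilon\,(\min_bf_b)\max_b|S_b| .
\]
So the time average of $\E[\max_b|S_b|]$ is $O(1/\epsilon)$. From now on fix a class
$b$.

\emph{Hard patients.} Call a patient \emph{hard} if $p<1/(4\sigma)$, which has
probability at most $1/4$. An arriving ordinary donor of type $b$ gives to the
longest-waiting compatible hard patient of type $b$, if there is one. Let $Q_t$ be
the number of such patients waiting after step $t$. A hard patient who arrives at
step $s$ sees at most $Q_{s-1}$ of these donors go to earlier patients, and accepts
each of the others with probability $p$. These donors arrive at rate at least
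$f_b/2$, so by Wald's identity her expected wait is at most $2(Q_{s-1}+1/p)/f_b$.
Summing over the arrivals,
$\sum_{t\le T}\E[Q_t]\le\sum_{s\le T}(\E[Q_{s-1}]/2+2\sigma)$. So the time average of
$\E[Q_t]$ is at most $4\sigma$.

\emph{Everyone else.} The other patients and donors of class $b$ enter a pool, and
are matched on entry to any compatible agent in it. Just before an entry, let $Z$ be
the size of the pool and $Y$ the size of its smaller side. Then
$J=Z-2Y\le|S_b|+Q$, where $Q$ is the current number of hard patients waiting. The
entrant stays unmatched with probability $u\le e^{-Y/(4\sigma)}$, and so
$uZ\le3\sigma+J$. The expected change of $Z^2$ is
\[
1-2Z+4uZ\le1-2Z+12\sigma+4J .
\]
Hence the sum of $Z$ over all entries has expectation $O(T(\sigma+1/\epsilon))$. At the
start of every step a patient enters the pool with probability at least $3f_b/4$,
independently of the past. So the time average of $\E[Z]$ is $O(\sigma+1/\epsilon)$ as
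well.
\end{proof}

\section{Dependent pairs}

Independence inside a pair cannot simply be dropped. Suppose there are two equally
likely types, each compatible exactly with itself, and the two members of a pair
always have the same type. A chain never leaves one type and has waiting time
$\Omega(T)$, while the independent market with the same marginals has
$U_T=O(\sqrt T)$. The upper bound does survive a limited amount of dependence.

\begin{theorem}\label{thm:dependent}
Suppose the pairs are i.i.d.\ with a joint type distribution $\lambda$ that has
marginals $\mu,\nu$ and satisfies $\lambda\ge\theta\,(\mu\times\nu)$ for some
$\theta>0$. Then some chain algorithm has expected waiting time at most
$C_\theta(U_T+1)$, where $U_T$ refers to the independent market $(\mu,\nu,\kappa)$ and
$C_\theta$ depends only on $\theta$.
\end{theorem}

\begin{proof}
Let $W=U_T+1$; constants in this proof depend on $\theta$. Mark a node \emph{free} with
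probability $\theta\,\mathrm d(\mu\times\nu)/\mathrm d\lambda$, evaluated at its types.
Each node is free with probability $\theta$. Given the marks, free nodes have law
$\mu\times\nu$, and the other nodes still have marginals $\mu$ and $\nu$.

Let $k=\lceil4/\theta\rceil$. Cut the arrivals into blocks, closing a block as soon as
its length is a multiple of $k$ and at least a $2/k$ fraction of it is free. The block
lengths are i.i.d.\ with exponential tails. Using only the marks, split each closed
block into rows of $k$ nodes that begin and end with a free node. Run $k-1$ copies of
\shift. For each row, copy $i$ gets the donor of its $i$th node and the patient of its
$(i+1)$st node. Each copy, taken alone, sees the independent market. The matches form
paths of $k$ nodes whose outer sides belong to free nodes and are fresh. We give each
completed path, as one node, to the algorithm of Theorem~\ref{thm:main}.

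Let $N_t$ be the number of paths completed by time $t$, and let $e_t=t-kN_t$. A node
counted by $e_t$ is in the open block, or on a path of at most $k$ nodes with a side
that waits in some copy. The state of the copies stays fixed for the length of the
next block, which is independent of that state. So Lemma~\ref{lem:shift}(c) gives
$\sum_{t\le T}\E[e_t]=O(WT)$.

Let $q_n$ be the queue of the chain algorithm after $n$ inputs. The number of waiting
nodes at time $t$ is $e_t+kq_{N_t}$. Put $q^*_n=\max_{j\le n}(q_j-(n-j))$, so that
$q_{N_t}\le q^*_{\lfloor t/k\rfloor}+e_t$. It remains to show
$\sum_{n\le T}q^*_n\le2\sum_{n\le T}q_n$. Suppose $q^*_n\ge h\ge1$, with the maximum
attained at $j$. The queue grows by at most one per step, so it is at least $h$ on
$[2j-n,j]$, which is at least half of $[2j-n,n]$. Covering $\{n:q^*_n\ge h\}$ from the
right by disjoint intervals of this kind shows that it is at most twice as large as
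$\{n:q_n\ge h\}$. Now sum over $h$.
\end{proof}

\section{Multiple altruistic donors}

For $\kappa\equiv p$, it is shown in \cite{BM} that up to $1/p$ altruistic donors do
not change the order of the waiting time. Theorems~\ref{thm:main}
and~\ref{thm:lower} together give a statement of this kind for general markets.

\begin{corollary}
In a market with independent types, suppose an online algorithm with $R$ altruistic
donors and cycles of any length has expected waiting time $w$. Then
$\OPT_T\le C(w+R+1)$. In particular, if $R+1\le\OPT_T/(2C)$, then $w\ge\OPT_T/(2C)$.
\end{corollary}

\section{Future Directions}

Our constant $C$ is enormous, mostly because of the number $K$ of copies in a bank. It
would be interesting to know the true worst-case ratio between $\OPT_T$ and $U_T+1$,
and whether a simple rule comes close to it.

The algorithm gives up on some nodes, for example at a restart of \shift, and pays for
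them until time $T$. We do not know whether one chain can give each patient a waiting
time comparable to the one she has under unpaired exchange.

Finally, for dependent pairs Theorem~\ref{thm:dependent} is only an upper bound. Real
pools consist of pairs selected for being incompatible, so a matching lower bound, or
the right benchmark for an arbitrary joint distribution, would be valuable.

\appendix
\section{Forks in regular graphs}\label{app:forks}

Here we prove Theorem~\ref{thm:forks}. We choose stars whose neighborhoods remain well
connected through the rest of the graph, and then verify Hall's condition. We call the
vertices of the prescribed side donors. Each star has $r+2=17$ leaves.

Let $\mathsf P$ be the adjacency matrix of $H$ divided by $L$. For a real function $f$
on the vertices, let
\[
\cE(f)=\sum_{vw\in E(H)}(f(v)-f(w))^2=L\,f^{\top}(I-\mathsf P)f .
\]
We work modulo the functions that are constant on connected components, with the inner
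product given by $\cE$. Every quadratic form below is then a positive semidefinite
operator, and traces and norms refer to this operator. The form
$f\mapsto\cE(\mathsf Pf)$ has eigenvalues $\lambda^2$, for the eigenvalues
$\lambda\ne1$ of $\mathsf P$. So it has norm at most $1$ and trace at most
\[
\tr\mathsf P^2\le2(Lm+2m/100)/L^2\le4m/L .
\]

Split $H$ into perfect matchings $M_1,\dots,M_L$, and let $\cE_i$ be the part of $\cE$
that comes from $M_i$. Order them so that the forms $\cE_i(\mathsf Pf)$ have
nondecreasing traces. For a donor $y$, let $F_y$ be the star with center $y$ and leaves
$M_1(y),\dots,M_{17}(y)$. Call $y$ \emph{simple} if no vertex of $F_y$ lies on a
parallel edge. At most $18m/100\le m/4$ donors are not simple. For simple $y$ define
\[
Y_y(f)=\sum_{v\in F_y}\ \sum_{w\sim v}\big(\mathsf Pf(w)-\mathsf Pf(y)\big)^2,
\qquad\text{and let}\qquad B=\sum_{y\text{ simple}}Y_y .
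\]
Splitting each difference at $v$ gives
$B(f)\le35\,\cE(\mathsf Pf)+2L\sum_{i\le17}\cE_i(\mathsf Pf)$. Hence $\|B\|\le3L$ and
$\tr B\le(35+34)\cdot4m/L=276m/L$.

\begin{claim}\label{clm:select}
We can find in polynomial time a set $S$ of $\lfloor m/(8L^4)\rfloor$ simple donors, at
pairwise distance more than $4$, such that $\sum_{y\in S}Y_y(f)\le(4417/L)\,\cE(f)$ for
all $f$.
\end{claim}

\begin{proof}
We add donors one at a time. Let $X$ be the sum of the chosen $Y_y$. We maintain a
number $u$ with
\[
X\prec uI\qquad\text{and}\qquad\tr\big(B(uI-X)^{-1}\big)\le m/16 .
\]
This holds initially with $u=4416/L$. Each step increases $u$ by $\delta=48L/m$, so at
the end $u\le4417/L$.

Let $R=((u+\delta)I-X)^{-1}$. Since $(uI-X)^{-1}\succeq R+\delta R^2$, we have
$\tr(BR)+\delta\tr(BR^2)\le m/16$. Moreover,
\[
\sum_y\tr(RY_y)=\tr(BR)\le m/16,\qquad
\sum_y\tr(BRY_yR)=\tr(BRBR)\le3L\tr(BR^2).
\]
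So at most $m/8$ simple donors have $\tr(RY_y)>1/2$, and at most $m/8$ have
$\tr(BRY_yR)>\delta\tr(BR^2)/2$. At most $2L^4|S|\le m/4$ donors are within distance
$4$ of a chosen one. Thus some simple donor $y$ has none of these three properties,
and we add it. The operator $R^{1/2}Y_yR^{1/2}$ has norm at most $1/2$. Hence
$R^{-1}-Y_y\succ0$ and $(R^{-1}-Y_y)^{-1}\preceq R+2RY_yR$. The new potential is at most
$\tr(BR)+\delta\tr(BR^2)\le m/16$. All the tests are rational linear algebra.
\end{proof}

For $y\in S$, measure how much $f$ varies on the boundary of $F_y$ by
\[
V_y(f)=\min_{x\in\mathbb R}\ \sum_{vw\in E(H):\ v\in F_y,\ w\notin F_y}(f(w)-x)^2 .
\]
Let $\cE_{\mathrm{out}}$ be the part of $\cE$ that comes from edges touching no $F_y$
with $y\in S$.

\begin{claim}\label{clm:thin}
$2\sum_{y\in S}V_y(f)\le\cE_{\mathrm{out}}(f)$ for all $f$.
\end{claim}

\begin{proof}
Let $g=f-\mathsf Pf$. Since $(I-\mathsf P)^2\preceq2(I-\mathsf P)$, we have
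$\sum_wg(w)^2\le2\cE(f)/L$. Take $x=\mathsf Pf(y)$ in $V_y$, and write
$f(w)-x=g(w)+(\mathsf Pf(w)-\mathsf Pf(y))$. A vertex $w$ is on the boundary of at most
one chosen star, and has at most $18$ edges to it. By Claim~\ref{clm:select},
\[
\sum_{y\in S}V_y(f)\le36\sum_wg(w)^2+2\sum_{y\in S}Y_y(f)
\le\frac{72+8834}{L}\,\cE(f)\le\frac{\cE(f)}3 .
\]
Now change $f$ on each $F_y$ to the constant $x$ that attains $V_y(f)$, and call the
result $f'$. No edge joins two chosen stars, so $V_y(f')=V_y(f)$ and
$\cE(f')=\cE_{\mathrm{out}}(f)+\sum_yV_y(f)$. The claim is the displayed inequality
applied to $f'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forks}]
We show that the stars $F_y$, $y\in S$, form a fork system. Choose a leaf $a_y$ in each.
Let $A$ be a set of donors outside $S$, let $N(A)$ be its set of neighbors in $H$, and
let $k$ be the number of chosen leaves in $N(A)$. By Hall's theorem it suffices to show
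that $|N(A)|-|A|\ge k$.

Let $f$ be the indicator of $A\cup N(A)$, and call an edge \emph{cut} if $f$ differs at
its ends. By regularity, $\cE(f)=L(|N(A)|-|A|)$. Let $e_y$ be the number of cut edges
that touch $F_y$.

Suppose $a_y\in N(A)$. Then $f(a_y)=1$ and $f(y)=0$, so the edge $ya_y$ is cut. Each of
the other $L-1$ edges at $y$ either leaves $F_y$, or goes to another leaf, in which case
we continue it by one edge that leaves $F_y$. This gives $L-1$ edge-disjoint paths from
$y$ to the boundary. Pair them with the $L-1$ edges from $a_y$ to the boundary. If a
pair contains no cut edge, then $f$ equals $0$ and $1$ at its two outer ends, so the
pair contributes at least $1/2$ to $V_y(f)$. Hence $e_y+2V_y(f)\ge L$. By
Claim~\ref{clm:thin},
\[
L(|N(A)|-|A|)=\cE_{\mathrm{out}}(f)+\sum_{y\in S}e_y
\ge\sum_{y\in S}\big(2V_y(f)+e_y\big)\ge Lk .\qedhere
\]
\end{proof}

\end{document}
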